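# Personalized Short-lived High-volume Bandits: Polylogarithmic Bayesian Regret for Every User Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that tests many expiring items has only a few rounds of feedback on each, and the best item differs from user to user. Jia et al. (2023) studied this problem for identical users and left personalization open. We treat it as a Bayesian contextual bandit with $k$ arms, $d$ features and $n$ users drawn i.i.d. from an *arbitrary, unknown* distribution. Apart from boundedness, we require of the prior only that each arm's intercept have a bounded conditional density. We show that the optimal cumulative Bayesian regret over this class is $\tilde\Theta(kd)$, which is polylogarithmic in $n$. No gap, margin or diversity condition is imposed on the users. Thompson sampling and LinUCB also have polylogarithmic regret here, where earlier analyses give $\tilde O(n^{1/3})$. With $\ell+1$ batches, a prior-free algorithm has regret $\tilde O((kd/n)^{\ell/(\ell+2)})$ per user, and this is optimal for fixed $d\ge2$ when the volume of arms is high. As an application, we determine the optimal loss exponent of personalized short-lived bandits in a quality-and-taste model, for every lifetime, volume and dimension.

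## 1. Introduction

News stories, advertisements and short videos arrive in large numbers and expire quickly. Jia et al. (2023) modeled this as the *Short-lived High-volume Bandits* (SLHVB) problem. In each round, $k$ arms arrive and $n$ users are served, and an arm expires $w$ rounds after its arrival. Their central finding is that a prior with a regular density makes learning much cheaper than in the worst case. With $\ell+1$ batches, the regret per user falls to $\tilde O((k/n)^{\ell/(\ell+2)})$, which passes below the minimax rate $\sqrt{k/n}$.

In that model every user ranks the arms in the same way. Real platforms personalize, and user features head the list of open directions in Jia et al. (2023). Behind this direction lies a basic question about contextual bandits. Lai (1987) showed that without features, a smooth prior gives cumulative regret of order $\log^2 n$. With features, the known logarithmic bounds need assumptions on the user population. A typical assumption is that the users for whom an arm is optimal have well-conditioned features. This is hard to justify when thousands of arms compete, since an arm may be optimal only for a narrow niche.

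We show that no such assumption is needed. Our model has three elements.

- **Arbitrary users.** Users are i.i.d., but their distribution may be discrete, degenerate or badly conditioned.
- **Smooth intercepts.** Each arm has an overall quality whose conditional density is bounded. The user-dependent parts of the rewards may be deterministic, shared, or correlated across arms.
- **Limited feedback.** Rewards may be revealed in as few as two batches.

### 1.1. Our Contributions

1. **A Boundary Lemma.** An algorithm can err only when it is uncertain about a near-tie. We show that, averaged over the intercepts, the total uncertainty that *any* allocation rule meets at near-ties is at most half its regret plus a polylogarithmic term (Lemma 1).

2. **Optimal Bayesian Regret.**
   - **(a) Batched feedback.** A prior-free algorithm has regret $\tilde O((kd/n)^{\ell/(\ell+2)})$ per user (Theorem 1). Personalization therefore replaces $k$ by $kd$ in the bound of Jia et al. (2023). With $O(\log n)$ batches, the cumulative regret is $\tilde O(kd)$.
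   - **(b) Standard algorithms.** Thompson sampling and LinUCB have cumulative regret $\tilde O(kd^2)$. Under a Gaussian process prior, the regret of Thompson sampling is at most $k$ times the information gain, up to logarithms (Theorem 2).
   - **(c) Lower bounds.** The order $kd$ and the exponent $\ell/(\ell+2)$ cannot be improved, even with adaptive batch sizes (Theorem 4). If users arrive in a fixed order instead of i.i.d., the regret can be $\Omega(n^{1/3})$ (Proposition 2).

3. **Optimal Loss for Short-lived Arms.** When tastes are $p$-dimensional and $k\asymp n^\rho$, the optimal loss is
$$\tilde\Theta\Big(n^{-\min\left\{\frac{2\rho}{p+2},\ \frac{2w}{(p+4)w+4}\right\}}\Big)$$
for every lifetime $w$ (Theorems 3 and 5).

All proofs are in the E-Companion.

## 2. Literature Review

### 2.1. Bayesian and Contextual Bandits

**Logarithmic Bayesian Regret.** Atsidakou et al. (2023) proved finite-time versions of the bound of Lai (1987) for a UCB algorithm, and treated linear bandits with a fixed finite action set. With contexts, the standard guarantees are $\tilde O(\sqrt n)$ or larger (Krause and Ong 2011, Russo and Van Roy 2014, Neu et al. 2022).

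**Margin and Diversity Conditions.** Goldenshluger and Zeevi (2013), Bastani and Bayati (2020), Bastani et al. (2021) and Papini et al. (2021) obtain polylogarithmic regret from a margin condition together with a diversity condition on the contexts. Hamidi and Bayati (2020) do so for both LinUCB and Thompson sampling. Without diversity, their general bound gives $\tilde O(n^{1/3})$ when gaps below $\delta$ have probability $O(\delta)$. This is the best earlier bound we know of in our setting.

**Smoothed Analysis.** Kannan et al. (2018) and Raghavan et al. (2020) perturb every context with fresh noise. The latter prove $\tilde O(n^{1/3})$ Bayesian regret for LinUCB under a Gaussian prior. We leave the contexts untouched and use one random number per arm.

### 2.2. Batches, Volume and Mortality

Perchet et al. (2016) and Gao et al. (2019) studied batched bandits without features. Han et al. (2020), Zhang et al. (2021) and Jiang and Ma (2024) treat contexts, either in the worst case or under conditions on the context distribution. Arms drawn from a prior appear in Berry et al. (1997), Wang et al. (2008) and Bayati et al. (2020), and expiring arms in Chakrabarti et al. (2008). For identical users, Jia et al. (2023) placed the optimal SLHVB loss between $n^{-\min\{\rho,1/2\}}$ and $n^{-\min\{\rho,w/(2w+2)\}}$, up to logarithms.

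### 2.3. Techniques We Build On

Our batch sizes and our conversion from regret to loss follow Jia et al. (2023). Updating widths inside a batch, with an enlarged bonus, appears in Desautels et al. (2014). The use of separate samples to keep the design independent of the noise goes back to Auer (2002). Bounding an estimation error by a fraction of the gap plus a remainder follows Agarwal et al. (2014). The chains in our main proof resemble the eluder sequences of Russo and Van Roy (2013). Our lower bounds locate the first oversized batch, as in Gao et al. (2019).

## 3. Formulation

Users are drawn i.i.d. from a distribution $P$ on a measurable space $\mathcal X$. Arm $a$ has a mean reward function
$$\mu_a(x)=b_a+f_a(x).$$
These functions are drawn from a prior, independently of the users. Given them, each play of $a$ on a user $x$ returns an independent 1-subgaussian reward with mean $\mu_a(x)$.

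**Assumption 1 (Smooth Intercepts).** *There is $\kappa\ge1$ such that, for each arm $a$, the conditional law of $b_a$ given all the functions $f_{a'}$ and all the other intercepts has a density bounded by $\kappa$.*

When $f_a\equiv0$, this is weaker than the assumption of Jia et al. (2023), which also requires independence and a lower bound on the density.

**Assumption 2 (Linear Rewards).** *There are known maps $\varphi_a:\mathcal X\to\mathbb R^d$ and a known $B\ge1$ such that $\mu_a(x)=\langle\theta_a,\varphi_a(x)\rangle\in[-1,1]$, with $\|\theta_a\|\le B$ and $\|\varphi_a(x)\|\le B$.*

The two assumptions cover arm-specific slopes as well as one slope vector shared by all arms.

**Batched Bandits (BB).** There are $k\ge2$ arms and $n\ge k$ users $X_1,\dots,X_n$, divided into at most $\ell+1$ consecutive batches, where $\ell\ge1$. The learner sees $X_t$ and selects an arm $a_t$. Rewards are revealed at the end of each batch, so $\ell=n-1$ is the usual contextual bandit. Define the *signed gap* and the *gap* by
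$$g_a(x)=\max_{a'\ne a}\mu_{a'}(x)-\mu_a(x),\qquad \Delta_a(x)=\max\{g_a(x),0\}.$$
The cumulative Bayesian regret is $R_n=\mathbb E\sum_{t\le n}\Delta_{a_t}(X_t)$. The regret per user is $\mathrm{BR}_n=R_n/n$.

**Personalized SLHVB.** In round $t$, $k$ arms with i.i.d. pairs $(b_a,f_a)$ and a common feature map arrive. They are available in rounds $t,\dots,t+w$. In each round, a policy assigns available arms to $n$ new users and then sees the rewards. The loss on a user is the best available mean reward minus that of the assigned arm. We write $\mathrm{Loss}_n(\pi)$ for the upper limit, as $T\to\infty$, of the expected loss per user over the first $T$ rounds. The following instance is our main example.

**Definition 1 (Quality-and-Taste Model).** Fix an integer $p\ge0$. Users lie on the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$, and $P$ has a bounded density. The pair $(b_a,v_a)$ has a density on $[0,1]\times\mathbb S^p$ bounded above and away from zero, and
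$$\mu_a(x)=b_a-\tfrac14\|x-v_a\|^2 .$$

This model satisfies both assumptions with $d=p+2$. Below, $C$ denotes a positive constant that may change from line to line. It is universal, except in statements about Definition 1, where constants may depend on $p,w,\rho$ and the density bounds.

## 4. Upper Bounds

We first state the lemma behind all our upper bounds. We then apply it to batched feedback, to sequential feedback, and to short-lived arms.

### 4.1. The Boundary Lemma

**Definition 2 (Width).** A *width of capacity* $\Lambda\ge1$ is a deterministic measurable function $W(x\mid S)\ge0$ of a user $x$ and a finite multiset $S$ of users, such that:

1. enlarging $S$ does not increase $W(x\mid S)$;
2. $\sum_{i=1}^mW(x_i\mid x_1,\dots,x_{i-1})^2\le\Lambda$ for every sequence of length $m\le n$.

Under Assumption 2, set
$$V_a(S)=B^{-2}I+\sum_{y\in S}\varphi_a(y)\varphi_a(y)^\top,\qquad \sigma_a(x\mid S)=\min\big\{1,\|\varphi_a(x)\|_{V_a(S)^{-1}}\big\}.\tag{1}$$
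By the elliptical potential lemma (Abbasi-Yadkori et al. 2011, Lemma 11), $\sigma_a$ is a width of capacity $2d\log(1+nB^4)$.

**Lemma 1 (Boundary Lemma).** *Suppose Assumption 1 holds, and let $W_1,\dots,W_k$ be widths of capacity $\Lambda$. Let $m\le n$, and let $a_1,\dots,a_m$ be arbitrary random arms. Put $\omega_t=W_{a_t}(X_t\mid\{X_s:s<t,\ a_s=a_t\})$. Then*
$$\mathbb E\sum_{t=1}^m\omega_t\,\mathbf 1\big[|g_{a_t}(X_t)|\le\omega_t\big]\ \le\ \frac12\,\mathbb E\sum_{t=1}^m\Delta_{a_t}(X_t)+C\kappa k\Lambda\log^2n .$$

To see what is at stake, fix an arm and a scale $\delta$. At most $\Lambda/\delta^2$ of its plays have width above $\delta$. Also, about $n\delta$ users are within $\delta$ of a tie. Using the better of these two facts bounds the regret at this scale by $\min\{\Lambda/\delta,n\delta^2\}$, which leads to $n^{1/3}$.

We would like to multiply the two savings, so that only a $\delta$ fraction of the uncertain plays are near-ties. The obstacle is that the algorithm's data depend on the intercept. Its uncertainty could therefore follow the decision boundary wherever that boundary lies.

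We rule this out with a potential that does not involve the algorithm. The *rank* of a set of users is the length of the longest sequence in the set along which the width stays above $\delta$. As $b_a$ increases, the region where $a$ is optimal grows, and so does its rank. The total growth is $O(\Lambda/\delta^2)$, so a boundary layer of thickness $\delta$ adds only $O(\kappa\Lambda/\delta)$ on average.

The number of uncertain plays in the layer can exceed this increment only if some users deep inside the region were given another arm. Each such user accounts for at most one extra uncertain play, and has already cost much more than $\delta$. This is the source of the first term on the right.

### 4.2. The Batched Inflated UCB Algorithm

Suppose $kd\le n$. If $\ell>\lceil\log n\rceil$, we run the algorithm with $\lceil\log n\rceil$ in place of $\ell$.

> **Algorithm 1: Batched Inflated UCB (BIU).**
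> Set $r=(n/kd)^{1/(\ell+2)}$, $q=32r$, $c=1+\sqrt{2\log(2kn)}$ and $\hat\mu^0_a\equiv0$. For $j=0,\dots,\ell$:
> 1. Batch $j$ consists of the next $\lceil kd\,r^{j+2}\rceil$ users, or of all remaining users if there are fewer. Reset $S_a=\emptyset$ for every arm.
> 2. For each user $x$ in the batch, select an arm $a$ maximizing $\hat\mu_a^j(x)+cq\,\sigma_a(x\mid S_a)$, with ties broken by index. Add $x$ to $S_a$.
> 3. Observe the rewards $Y_t$. Let $\hat\theta_a=V_a(S_a)^{-1}\sum\varphi_a(X_t)Y_t$, where the sum is over the plays of $a$ in this batch. Let $\hat\mu_a^{j+1}(x)$ be $\langle\hat\theta_a,\varphi_a(x)\rangle$ clipped to $[-1,1]$.

Step 2 needs no rewards from the current batch. The algorithm uses neither $P$, nor the prior, nor $\kappa$.

**Theorem 1 (Bayesian Regret of BIU).** *Under Assumptions 1 and 2, for every user distribution, every $\ell\ge1$ and every $n\ge kd$,*
$$\mathrm{BR}_n(\mathrm{BIU})\le C\kappa\Big(\frac{kd}{n}\Big)^{\frac{\ell}{\ell+2}}\log^5(Bn).$$
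*In particular, $R_n\le C\kappa kd\log^5(Bn)$ when $\ell\ge\log n$.*

Inflating the bonus by $q$ multiplies the cost of exploration in a batch by $q^2$. In return, it divides the decision-relevant error in the next batch by $q$. The batches can therefore grow at a rate proportional to $q$, while each costs $\tilde O(kdq^2)$.

### 4.3. Thompson Sampling and LinUCB

Now suppose that rewards are seen immediately. Let $S_{a,t}$ be the multiset of users given arm $a$ before time $t$, and let $\hat\theta_{a,t}$ be the corresponding ridge estimate. *LinUCB* (Li et al. 2010, Abbasi-Yadkori et al. 2011) maximizes
$$\langle\hat\theta_{a,t},\varphi_a(X_t)\rangle+c_t\|\varphi_a(X_t)\|_{V_a(S_{a,t})^{-1}},\qquad c_t=1+\sqrt{d\log(1+tB^4)+2\log(kt)}.$$
*Thompson sampling* draws the reward functions from their posterior and selects the arm that is best for $X_t$ under the draw.

**Theorem 2 (Polylogarithmic Regret of Standard Algorithms).** *Suppose Assumption 1 holds, and let the user distribution be arbitrary.*

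*(i) Under Assumption 2, both LinUCB and Thompson sampling satisfy $R_n\le C\kappa kd^2\log^4(Bn)$.*

*(ii) Suppose instead that $(\mu_a(x))_{a,x}$ is a Gaussian process with $\mathbb E\mu_a(x)^2\le1$, and that the noise is standard Gaussian. Let $K_a(S)$ be the prior covariance matrix of $\mu_a$ on $S$, and let $\gamma_n=\max_a\sup_{|S|=n}\log\det(I+K_a(S))$. Then Thompson sampling satisfies*
$$R_n\le C\kappa k(1+\gamma_n)\log^3n .$$

For a Gaussian linear model, $\gamma_n\le d\log(1+n)$, so part (ii) gives $O(\kappa kd\log^4n)$. For general kernels, it replaces the usual $\sqrt{nk\gamma_n}$ by $\kappa k\gamma_n$. The theorem also has a consequence that involves no prior.

**Corollary 1 (Almost Every Instance Is Easy).** *Fix any $P$ and any $f_1,\dots,f_k$ such that Assumption 2 holds for all $b\in[-\frac12,\frac12]^k$. For Lebesgue-almost every such $b$, the expected regret of LinUCB on that fixed instance is $O(\log^6n)$.*

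### 4.4. Loss of the Induced Policy

For i.i.d. arms, let $\Phi(m)=\mathbb E\max_{a\le m}\mu_a(X)$ be the value of $m$ arms to a clairvoyant. We start a new copy of BIU in every round and execute its batches in consecutive rounds.

**Proposition 1 (Regret-to-Loss Conversion).** *Suppose Assumptions 1 and 2 hold. For any $1\le\ell\le w$ and any $2\le m\le\min\{k(w-\ell+1),n/d\}$, there is a policy with*
$$\mathrm{Loss}_n\le\Phi(k(w+1))-\Phi(m)+C\kappa\Big(\frac{md}{n}\Big)^{\frac{\ell}{\ell+2}}\log^5(Bn).$$

For the quality-and-taste model, define
$$\alpha=1+\frac p2,\qquad \zeta=\frac{w}{(\alpha+1)w+2}=\frac{2w}{(p+4)w+4}.$$

**Theorem 3 (Loss with Personalization).** *In the quality-and-taste model with $w\ge1$ and $k\asymp n^\rho$, $\rho>0$, there is a policy with*
$$\mathrm{Loss}_n=O\big(n^{-\rho/\alpha}+n^{-\zeta}\log^5n\big).$$

## 5. Lower Bounds

In this section the noise is standard Gaussian. The learner may know the prior, see all users in advance, and choose batch sizes adaptively. Our main tool says that an arm cannot be scaled up in few batches unless much is spent on it when it is slightly bad.

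**Lemma 2 (Cost of Scaling Up).** *Under $\mathbb P_z$, let $\xi_1,\xi_2,\dots$ be i.i.d. $N(z,1)$, and let $U$ be independent of them, with a law not depending on $z$. Let $0=N_0\le N_1\le\dots\le N_{\ell+1}=N$ be integers such that $N_{j+1}$ is a function of $U$ and $(\xi_1,\dots,\xi_{N_j})$. Let $r\ge1$, $L\ge2$ and $\eta=\frac12(Lr^\ell)^{-1/2}$. Then for all $|y|\le\eta$,*
$$\mathbb E_y\min\Big\{\frac{N}{r^{\ell+1}},1\Big\}\le\frac{40L}{r}\int_0^{1/2}z\,\mathbb E_zN\,dz+5(\ell+1)e^{-L}.$$

**Theorem 4 (Lower Bounds on Bayesian Regret).** *Let $k,d\ge2$, $n\ge kd$ and $\ell\ge1$. For each of the following bounds there is an instance, satisfying Assumptions 1 and 2 with $\kappa=4$ and $B=2\sqrt d$, on which every algorithm obeys it.*

*(i) $\mathrm{BR}_n\ge(kd/n)^{\ell/(\ell+1)}\big/\big(C\log(\ell+1)\big)$.*

*(ii) If $k\ge n^{\ell/(2\ell+2)}$, then $\mathrm{BR}_n\ge(k/n)^{\ell/(\ell+2)}\big/\big(C\log(\ell+1)\big)$.*

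Part (i) matches Theorem 1 up to logarithms, jointly in $k$, $d$ and $n$, whenever $\log n\le\ell<n$. Part (ii) matches it for every $\ell$ when the volume is high and $d$ is fixed.

**Theorem 5 (Lower Bound on the Loss).** *In the setting of Theorem 3, every policy has*
$$\mathrm{Loss}_n=\Omega\big(n^{-\rho/\alpha}+n^{-\zeta}/\sqrt{\log n}\big).$$

The first term is the cost of knowing nothing about the newest arms. For the second, a loss of order $\eta$ requires screening about $\eta^{-\alpha}$ arms per round. By Lemma 2, each costs about $\eta^{-2/w}$. Equating the product with $n\eta$ gives $\eta=n^{-\zeta}$.

Finally, although the user distribution is unrestricted, the random order of the users is essential.

**Proposition 2 (Fixed Order).** *There is a prior satisfying Assumptions 1 and 2, with $k=d=\kappa=B=2$, such that every algorithm has $R_n=\Omega(n^{1/3})$ on the deterministic sequence $X_t=t/n$.*

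Thus no argument that works for every ordering of the users can prove Theorem 2.

## 6. Conclusion and Future Directions

The advantage of the Bayesian formulation survives personalization, and it needs no help from the user population. Smooth intercepts make the regret of linear contextual bandits polylogarithmic. They also preserve the batch exponent known for identical users. Three questions remain open.

1. **Logarithmic factors.** We have not optimized them, and we do not know whether $kd\log^2n$ is attainable.
2. **Few batches.** For fixed $\ell$, our upper and lower bounds can differ polynomially when $k$ is small or $d$ grows with $n$.
3. **Other priors for short-lived arms.** Proposition 1 is general, but we proved it tight only in the quality-and-taste model.

---

# E-Companion

## EC.1. Proof of Lemma 1: The Boundary Lemma

Write $\Delta_t=\Delta_{a_t}(X_t)$, and let $Q$ be the left side of the claim. Terms with $\omega_t\le1/n$ contribute at most $1$ in total. Terms with $\omega_t>1$ contribute at most $\sum_t\omega_t^2\le k\Lambda$. Every other term has $\omega_t\in(\delta,2\delta]$ for one of the $O(\log n)$ *scales* $\delta\in\{\frac12,\frac14,\dots\}$ with $\delta\ge1/(2n)$.

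**Step 1: A Poisson clock.** Extend $X_1,\dots,X_m$ to an infinite i.i.d. sequence by adding users who are never served. Give user $t$ the $t$-th arrival time $\tau_t$ of a unit-rate Poisson process that is independent of everything else. The pairs $(\tau_t,X_t)$ form a Poisson process with intensity $d\tau\otimes P$, independent of the reward functions.

Let $s_i=\frac14(\frac32)^i$. For each of the $O(\log n)$ indices $i\ge0$ with $s_i<4n$, define
$$T_i=(s_i,\tfrac32s_i],\qquad T_i^-=(\tfrac12s_i,s_i].$$
Both intervals have length $s_i/2<2n$. The intervals $T_i$ cover $(\frac14,4n]$. Since $(\frac32)^2>2$, each time lies in at most two of the intervals $T_i^-$.

For an arm $a$, an index $i$ and a scale $\delta$, define the *uncertain*, *interior*, *layer* and *diverted* users:
$$\begin{aligned}
\mathcal U&=\{t\le m:\ \tau_t\in T_i,\ a_t=a,\ \delta<\omega_t\le2\delta,\ |g_a(X_t)|\le\omega_t\},\\
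\mathcal I&=\{t:\ \tau_t\in T_i^-,\ g_a(X_t)\le-32\delta\},\\
\mathcal L&=\{t:\ \tau_t\in T_i,\ -32\delta<g_a(X_t)\le2\delta\},\\
\mathcal D&=\{t\in\mathcal I:\ t\le m,\ a_t\ne a\}.
\end{aligned}$$
Note that $\mathcal U\subseteq\mathcal L$. For $t\le m$ we have $\mathbb P[\tau_t\le\frac14]\le\frac14$, and Markov's inequality gives $\mathbb P[\tau_t>4n]\le\frac14$. Since the clock is independent of the terms of $Q$,
$$Q\le1+k\Lambda+2\sum_{a,i,\delta}2\delta\,\mathbb E|\mathcal U|.\tag{2}$$

**Step 2: An exchange inequality.** Fix $(a,i,\delta)$. Call a sequence $x_1,\dots,x_u$ a *chain* if $W_a(x_v\mid x_1,\dots,x_{v-1})>\delta$ for all $v\le u$. By monotonicity of the width, a subsequence of a chain is a chain.

For a finite multiset $A$ of users, let $\operatorname{rk}(A)$ be the greatest length of a chain formed from members of $A$, in any order. This is nondecreasing in $A$. Cutting a chain into pieces of length at most $n$ gives
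$$\operatorname{rk}(A)\le(1+|A|/n)\,\Lambda/\delta^2.\tag{3}$$

Identify a set of indices with the multiset of its users. We claim that
$$|\mathcal U|\le|\mathcal D|+\operatorname{rk}(\mathcal I\cup\mathcal L)-\operatorname{rk}(\mathcal I).\tag{4}$$
This is clear if $\mathcal U$ is empty. Otherwise, every member of $\mathcal I$ precedes every member of $\mathcal U$, and so was served. The members of $\mathcal I\setminus\mathcal D$ received arm $a$.

Take a longest chain in $\mathcal I$, delete its members in $\mathcal D$, and append $\mathcal U$ in order of arrival. In this list, all predecessors of a given $t\in\mathcal U$ received arm $a$ before time $t$. Hence the width of $X_t$ given its predecessors is at least $\omega_t>\delta$. The list is therefore a chain in $\mathcal I\cup\mathcal L$, of length at least $\operatorname{rk}(\mathcal I)-|\mathcal D|+|\mathcal U|$. This proves (4).

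**Step 3: Averaging over the intercept.** Condition on all the functions $f_{a'}$ and on all intercepts except $b_a$. The function $h(x)=g_a(x)+b_a$ is then fixed. Let $\Pi$ be a Poisson process on $\mathcal X$ with intensity $(s_i/2)P$, and put
$$\Psi(u)=\mathbb E\operatorname{rk}\big(\Pi\cap\{h\le u\}\big).$$
The function $\Psi$ is nondecreasing. By (3), it takes values in $[0,3\Lambda/\delta^2]$.

Given $b_a$, the users in $\mathcal I$ and in $\mathcal L$ form independent Poisson processes. Their intensities are $(s_i/2)P$ restricted to $\{h\le b_a-32\delta\}$ and to $\{b_a-32\delta<h\le b_a+2\delta\}$, respectively. Here we used that $T_i^-$ and $T_i$ have equal length. Their union thus has the law of $\Pi\cap\{h\le b_a+2\delta\}$. By Assumption 1,
$$\mathbb E\big[\operatorname{rk}(\mathcal I\cup\mathcal L)-\operatorname{rk}(\mathcal I)\big]\le\kappa\int_{\mathbb R}\big(\Psi(b+2\delta)-\Psi(b-32\delta)\big)\,db\le\kappa\cdot34\delta\cdot\frac{3\Lambda}{\delta^2}.\tag{5}$$

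**Step 4: Charging the diverted users.** If $t\in\mathcal D$, then $a$ is the unique best arm for $X_t$, and $\Delta_t\ge32\delta$. So a given $t$ is diverted for at most one arm and at most two indices $i$, and only at scales $\delta\le\Delta_t/32$. These scales sum to at most $\Delta_t/16$. Hence
$$\sum_{a,i,\delta}2\delta\,|\mathcal D|\le\frac14\sum_{t\le m}\Delta_t.\tag{6}$$

Substitute (4), (5) and (6) into (2). The diverted users contribute at most $\frac12\mathbb E\sum_t\Delta_t$. Each of the $O(k\log^2n)$ triples $(a,i,\delta)$ contributes at most a further $408\kappa\Lambda$. ∎

**Remark (Models without an Intercept).** Under Assumption 2, suppose that $\|\varphi_a(x)\|_\infty\ge1$, and that each of the $kd$ coordinates of $(\theta_1,\dots,\theta_k)$ has conditional density at most $\kappa$ given the others. Then Lemma 1 holds with $2d\kappa$ in place of $\kappa$.

To see this, fix $a$ and split $\mathcal X$ into $2d$ classes, according to the index $u$ and the sign of a largest coordinate of $\varphi_a(x)$. Run the proof within each class, defining $\mathcal I$ and $\mathcal L$ through $g_a/|\varphi_{a,u}|$ instead of $g_a$. In Step 3, $\pm\theta_{a,u}$ plays the role of $b_a$. Since the divisor is at least one, both $\mathcal U\subseteq\mathcal L$ and (6) still hold.

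## EC.2. Proof of Theorem 1: Bayesian Regret of BIU

Assume first that $\ell\le\lceil\log n\rceil$. Let $n_j$ be the size of batch $j$. Since $kd\,r^{\ell+2}=n$, all users are served. Moreover, $n_0\le2kdr^2$ and $n_{j+1}\le2rn_j$. We ignore empty batches.

**Step 1: Confidence intervals.** Condition on the reward functions, on the earlier batches, and on the users of batch $j$. The arms selected in batch $j$ are then determined, and their noise terms $\epsilon_t$ are independent. With $V=V_a(S_a)$ evaluated at the end of the batch,
$$\langle\hat\theta_a-\theta_a,\varphi_a(x)\rangle=\sum_{t:\,a_t=a}\varphi_a(x)^\top V^{-1}\varphi_a(X_t)\,\epsilon_t-B^{-2}\varphi_a(x)^\top V^{-1}\theta_a .$$
The sum is $\|\varphi_a(x)\|_{V^{-1}}$-subgaussian. The last term is at most $\|\varphi_a(x)\|_{V^{-1}}$ in absolute value. After clipping, the error is also at most $2\le c$. So for each fixed $x$, with probability at least $1-1/n$,
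$$|\hat\mu_a^{j+1}(x)-\mu_a(x)|\le c\,\sigma_a(x\mid S_a)\quad\text{for all }a.\tag{7}$$

**Step 2: A pointwise recursion.** Define the excess error
$$e_j(x)=8\max_a\Big\{|\hat\mu_a^j(x)-\mu_a(x)|-\tfrac12\Delta_a(x)\Big\}\in[0,16].$$
Fix a position $t$ in batch $j$ and a point $x$, which we suppress from the notation. Let $\sigma_a$ denote the widths at $x$ just before position $t$. Let $a'$ be the arm that would be selected if the user at position $t$ were $x$. Put $\omega=4cq\,\sigma_{a'}$ and $M=\max\{e_j,\omega\}$.

By the selection rule and the definition of $e_j$, every arm $a$ satisfies
$$cq\,\sigma_a\le\frac\omega4+\hat\mu^j_{a'}-\hat\mu^j_a\le\frac{\omega+e_j}4+\frac32\Delta_a-\frac12\Delta_{a'}\le\frac M2+\frac32\Delta_a-\frac12\Delta_{a'}.\tag{8}$$
Taking $a$ optimal gives $\Delta_{a'}\le M$. Widths only shrink during the batch, and $q\ge32$. So whenever (7) holds, (8) also gives $e_{j+1}\le4M/q$.

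Let $\Gamma$ be the difference between the two largest means at $x$, and write $[u]=u\,\mathbf 1[u\ge\Gamma]$. We have
$$\Delta_{a'}\le[M],\qquad [e_{j+1}]\le\frac4q[M]\ \text{ when (7) holds},\qquad [M]\le[e_j]+\omega\,\mathbf 1[|g_{a'}|\le\omega].\tag{9}$$
The first inequality holds because a nonzero gap is at least $\Gamma$. The second holds because $4/q\le1$. For the third, only the case $M=\omega\ge\Gamma$ needs comment. In that case $|g_{a'}|$ equals $\Gamma$ if $a'$ is optimal and $\Delta_{a'}$ otherwise, and both are at most $\omega$.

**Step 3: Summing over a batch.** Let $X\sim P$ be independent of the whole run, and let $y_j=n_j\,\mathbb E\,[e_j(X)]$, where the brackets denote the truncation above. Let $R^{(j)}$ be the expected regret in batch $j$. Let $Q_j$ be the left side of Lemma 1 for this batch, with widths $W_a=4cq\,\sigma_a$.

Apply (9) at $x=X$. Both $X$ and $X_t$ are independent of the reward functions and of the history before position $t$. Hence, in the terms that involve $a'$, replacing $X$ by $X_t$ does not change expectations. Summing over the positions of the batch gives
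$$R^{(j)}\le y_j+Q_j,\qquad y_{j+1}\le\frac{n_{j+1}}{n_j}\cdot\frac4q\,(y_j+Q_j)+16\le\frac{y_j+Q_j}{4}+16 .$$
The term $16$ accounts for the failure of (7).

The users of batch $j$ are i.i.d. and independent of the reward functions, and Lemma 1 allows arbitrary random arms. It therefore applies under the original prior, and gives
$$Q_j\le\tfrac12R^{(j)}+K,\qquad K=C\kappa kd\,r^2\log^4(Bn).$$
It follows that $Q_j\le y_j+2K$, and so
$$R^{(j)}\le2y_j+2K,\qquad y_{j+1}\le\tfrac12y_j+\tfrac12K+16 .$$
Since $y_0\le32kdr^2$, induction gives $y_j\le CK$ for all $j$. Thus $R_n\le C(\ell+1)K$. The claim follows from $kdr^2/n=(kd/n)^{\ell/(\ell+2)}$.

If $\ell>\lceil\log n\rceil$, the algorithm runs with $r\le e$. Then $\mathrm{BR}_n\le C\kappa(kd/n)\log^5(Bn)$, which implies the claim because $kd\le n$. ∎

## EC.3. Proofs of Theorem 2 and Corollary 1: Standard Algorithms

In each case we show that $R_n\le Q+C\log n$, where $Q$ is the left side of Lemma 1 for suitable widths. Since $R_n$ is finite, the lemma then gives
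$$R_n\le C\kappa k\Lambda\log^2n.\tag{10}$$

**LinUCB.** Apply Theorem 2 of Abbasi-Yadkori et al. (2011) to each arm, with confidence parameter $1/(kt)$. It states that under any algorithm, with probability at least $1-1/t$,
$$\|\hat\theta_{a,t}-\theta_a\|_{V_a(S_{a,t})}\le c_t\quad\text{for all }a.\tag{11}$$
On this event, optimism and the bound $\Delta_t\le2$ give $\Delta_t\le\omega_t:=2c_n\sigma_{a_t}(X_t\mid S_{a_t,t})$. If $\Delta_t>0$, then $g_{a_t}(X_t)=\Delta_t$. Hence $\Delta_t\le\omega_t\mathbf 1[|g_{a_t}(X_t)|\le\omega_t]$.

Failures of (11) cost at most $\sum_t2/t$. So (10) holds with $\Lambda=Cd^2\log^2(Bn)$.

**Thompson sampling.** Fix $t$, and let $\tilde\mu$ be the posterior draw. Evaluate all functions at $X_t$. Given the history and $X_t$, the vectors $\mu$ and $\tilde\mu$ are i.i.d. Let $a^*$ and $a_t$ be their maximizers, with ties broken by index.

Take centers $m_a$ and radii $u_a$ determined by the history and $X_t$. Let $G$ be the event that $|\mu_a-m_a|\le u_a$ and $|\tilde\mu_a-m_a|\le u_a$ for all $a$. Set
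$$D=(\mu_{a^*}-\mu_{a_t})+(\tilde\mu_{a_t}-\tilde\mu_{a^*}).$$
Both summands are nonnegative, and the first is $\Delta_t$. Exchanging $\mu$ and $\tilde\mu$ exchanges the two summands and the two arms, and it preserves $D$ and $G$. Therefore
$$\mathbb E[\Delta_t\mathbf 1_G]=\tfrac12\mathbb E[D\mathbf 1_G]\le\mathbb E\big[D\,\mathbf 1_G\,\mathbf 1[u_{a_t}\ge u_{a^*}]\big].$$
On the last event, $D\le2u_{a_t}+2u_{a^*}\le4u_{a_t}$. If also $D>0$, then $a_t\ne a^*$, so $0\le g_{a_t}=\Delta_t\le D$. Thus
$$\mathbb E[\Delta_t\mathbf 1_G]\le\mathbb E\big[4u_{a_t}\mathbf 1[|g_{a_t}|\le4u_{a_t}]\big].\tag{12}$$

For part (i), let $m_a$ be the clipped ridge prediction, and let $u_a=c_n\sigma_a(X_t\mid S_{a,t})$. By (11) and $c_n\ge2$, we have $\mathbb P[G^c]\le2/t$. So (12) yields (10) with $\Lambda=Cd^2\log^2(Bn)$.

For part (ii), let $\sigma_a(x\mid S)$ be the posterior standard deviation of $\mu_a(x)$ after one observation of arm $a$ at each point of $S$. It is nonincreasing in $S$ and at most one. Along any sequence,
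$$\sum_i\log\big(1+\sigma_a(x_i\mid x_1,\dots,x_{i-1})^2\big)=\log\det\big(I+K_a(\{x_i\})\big)$$
(Srinivas et al. 2010, Lemma 5.3). Since $s\le2\log(1+s)$ on $[0,1]$, the function $\sigma_a$ is a width of capacity $1+2\gamma_n$.

Given the full history and $X_t$, the value $\mu_a(X_t)$ is Gaussian, with standard deviation at most $\sigma_a(X_t\mid S_{a,t})$. Let $m_a$ be its mean, and let $u_a=\sqrt{2\log(2k^2n^2)}\,\sigma_a(X_t\mid S_{a,t})$. Then $\mathbb P[G^c]\le2/(kn^2)$. Since $\mathbb E\Delta_t^2\le4k$, the Cauchy–Schwarz inequality gives $\mathbb E[\Delta_t\mathbf 1_{G^c}]\le3/n$. So (10) holds with $\Lambda=C(1+\gamma_n)\log n$. ∎

**Proof of Corollary 1.** Let $R_n(b)$ be the expected regret on the fixed instance. LinUCB uses neither the prior nor the horizon. Theorem 2 with the uniform prior gives $\int R_{2^i}(b)\,db=O(i^4)$. Hence $\sum_{i\ge1}i^{-6}R_{2^i}(b)$ is integrable, and so it is finite for almost every $b$. The claim follows because $R_n(b)$ is nondecreasing in $n$. ∎

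## EC.4. Proofs of Proposition 1 and Theorem 3: The Upper Bound on the Loss

**Proof of Proposition 1.** In each round $t>w$, start a copy of BIU on the first $m$ arms that arrived in rounds $t-(w-\ell),\dots,t$. These arms remain available through round $t+\ell$. The copy executes batch $j$ in round $t+j$, on a prespecified block of $n_j$ users. It uses only its own observations.

Since $\sum_jn_j=n$, every round after $w+\ell$ is filled exactly. The remaining slots in earlier rounds are filled arbitrarily and do not affect the limit. Each copy earns expected reward $n\Phi(m)-R_n$. The benchmark earns $n\Phi(k(w+1))$ per round. Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** Let $F_x(s)=\mathbb P[1-\mu_a(x)\le s]$. We have $1-\mu_a(x)=(1-b_a)+\|x-v_a\|^2/4$, and a spherical cap of radius $\sqrt s$ has measure of order $s^{p/2}$. Hence $F_x(s)\asymp s^\alpha$, uniformly over $x$ and $s\in(0,2]$. Therefore
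$$1-\Phi(m)=\mathbb E\int_0^2(1-F_X(s))^m\,ds=O(m^{-1/\alpha}).\tag{13}$$
Apply Proposition 1 with $\ell=w$ and $m=\min\{k,\lceil n^{\alpha\zeta}\rceil\}$. This is allowed for large $n$ because $\alpha\zeta<1$. We have $m^{-1/\alpha}=O(n^{-\rho/\alpha}+n^{-\zeta})$. Also, $(1-\alpha\zeta)\frac{w}{w+2}=\zeta$, so $(m/n)^{w/(w+2)}=O(n^{-\zeta})$. ∎

## EC.5. Proof of Lemma 2: The Cost of Scaling Up

Let $A_j$ be the event that $N_i\le r^i$ for all $i\le j$. Define
$$Z_j=\mathbf 1_{A_j}\mathbf 1[N_{j+1}>r^{j+1}]\quad(0\le j<\ell),\qquad Z_\ell=\mathbf 1_{A_\ell}\min\{N/r^{\ell+1},1\}.$$
At most one of these variables is nonzero, and
$$\min\{N/r^{\ell+1},1\}\le\sum_jZ_j,\qquad\sum_jr^{j+1}Z_j\le N.\tag{14}$$
Moreover, $Z_j\in[0,1]$ is a function of $U$ and the first $\lfloor r^j\rfloor$ observations.

Let $\eta_j=\frac12(Lr^j)^{-1/2}\in[\eta,\frac12]$, and take $z\in[0,\eta_j]$. Then $r^j(y-z)^2\le1/L$. Let $\lambda$ be the likelihood ratio of $\mathbb P_y$ to $\mathbb P_z$ on the first $\lfloor r^j\rfloor$ observations. Then
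$$(\mathbb E_z\lambda^L)^{1/L}=\exp\big((L-1)\lfloor r^j\rfloor(y-z)^2/2\big)\le e^{1/2}.$$
By Hölder's inequality, and because $s^{1-1/L}\le e(s+e^{-L})$ on $[0,1]$,
$$\mathbb E_yZ_j\le e^{1/2}(\mathbb E_zZ_j)^{1-1/L}\le5\,\mathbb E_zZ_j+5e^{-L}.$$
Average this over $z$ with the probability density $8Lr^jz$ on $[0,\eta_j]$. We obtain
$$\mathbb E_yZ_j\le\frac{40L}{r}\int_0^{1/2}z\,\mathbb E_z[r^{j+1}Z_j]\,dz+5e^{-L}.$$
Sum over $j$ and use (14). ∎

## EC.6. Proof of Theorem 4: Lower Bounds on Bayesian Regret

**A common estimate.** In both constructions, $P$ is uniform on a finite set of *cells*, each with $\nu\ge1$ expected users. Set
$$L=8+\log(\ell+1),\qquad r=\lfloor\nu\rfloor^{1/(\ell+1)},\qquad\eta=\tfrac12(Lr^\ell)^{-1/2}<\tfrac14 .$$

We will specify a family of *tests*. A test is a pair $(a,x)$ of an arm and a cell, together with one scalar parameter of arm $a$. Let $z=g_a(x)$, and let $H$ be the number of users in the cell. Let $N$ count the plays whose mean involves the parameter; these include all plays of $a$ in the cell. Different tests will count disjoint sets of plays, and each counted play will have gap at least $z^+$.

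If $z<0$, then $a$ is the unique best arm in the cell, and at least $(H-N)^+$ of its users lose at least $z^-$ each. Hence
$$2R_n\ge\sum_{\text{tests}}\mathbb E\big[z^+N+z^-(H-N)^+\big].\tag{15}$$

Fix a test, and condition on the users and on all other parameters. Call the conditioning *favorable* if $H\ge\lfloor\nu\rfloor$ and $z$ has conditional density at least $\frac12$ on $[-\eta,\frac12]$. The event $H\ge\lfloor\nu\rfloor$ is independent of the parameters. It has probability at least $\frac12$, because a binomial median is at least the floor of the mean.

After a known shift and a change of sign, the counted rewards are i.i.d. $N(z,1)$. Let $U$ contain the noise of all other plays and the algorithm's randomness. Let $N_{j+1}$ be the count at the end of batch $j$. Then Lemma 2 applies. Under a favorable conditioning there are two cases.

- **Case A:** $\int_0^{1/2}z\,\mathbb E_zN\,dz\ge r/(160L)$. Then the first term of the test in (15) is at least $r/(320L)$.
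- **Case B:** The integral is smaller. Lemma 2 gives $\mathbb E_y\min\{N,r^{\ell+1}\}\le r^{\ell+1}/2$ for all $y\in[-\eta,0]$. So the second term is at least $\frac12\cdot\frac{\eta^2}2\cdot\frac{r^{\ell+1}}2=r/(32L)$.

Thus each test contributes at least $\mathbb P[\text{favorable}]\cdot r/(320L)$ to (15).

**Part (i).** The cells are the pairs $(a,i)$ with $1\le a<k$ and $1\le i<d$. Arm $k$ has the constant mean $b_k\sim U[0,\frac14]$. An arm $a<k$ has mean $b_a+v_{a,i}$ in cell $(a,i)$ and mean $b_a$ elsewhere. Here $b_a\sim U[-1,-\frac12]$ and $v_{a,i}\sim U[0,\frac32]$, and all parameters are independent. The features of $a$ are the constant and the indicators of its own cells. Both assumptions hold with the stated constants.

There is one test for each cell $(a,i)$, with arm $a$ and parameter $v_{a,i}$. The signed gap $z=b_k-b_a-v_{a,i}$ has conditional density $\frac23$ on an interval containing $[-\frac14,\frac12]$. So the conditioning is favorable with probability at least $\frac12$. There are at least $kd/4$ tests, and $r\ge\frac12(n/kd)^{1/(\ell+1)}$. This proves (i).

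**Part (ii).** Let $\varepsilon=(k/n)^{\ell/(\ell+2)}<1$ and $m=\lceil1/\varepsilon\rceil$. The hypothesis on $k$ says that $k\ge1/\varepsilon$, so $2\le m\le k$. Take $\lfloor k/m\rfloor$ cells, and attach a separate group of $m$ arms to each. An arm has mean $b_a$ in its own cell and $b_a-1$ elsewhere, where the $b_a$ are i.i.d. $U[0,1]$. Leftover arms have no cell of their own. Two features suffice.

There is one test for each attached arm, with parameter $b_a$, and $N$ counts all plays of that arm. Here $z=M-b_a$, where $M$ is the largest of the other $m-1$ intercepts in the group. A play of $a$ in another cell has gap at least $1-b_a\ge z^+$, as required.

We have $\nu\ge nm/k\ge\varepsilon^{-2(\ell+1)/\ell}$. Hence $r^\ell\ge\varepsilon^{-2}/2$, and $\eta\le\varepsilon/4\le1/(4(m-1))$. Given $M$, the gap $z$ is uniform on $[M-1,M]$, and
$$\mathbb P\big[\tfrac12\le M\le1-\eta\big]=(1-\eta)^{m-1}-2^{-(m-1)}\ge\tfrac14 .$$
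So the conditioning is favorable with probability at least $\frac18$. There are at least $k/2$ tests, and $r\ge\frac12(n/k)^{2/(\ell+2)}$. This proves (ii). ∎

## EC.7. Proof of Theorem 5: The Lower Bound on the Loss

**Step 1: New arms.** In a round $t>w$, the assignment is independent of the parameters of the $k$ new arms. Given everything else, the expected reward on user $x$ is at most the larger of two numbers: the best of the $kw$ old means, and the prior mean at $x$. By Jensen's inequality, the expected reward per user is at most $\Phi(kw+1)$. By the identity in (13),
$$\mathrm{Loss}_n\ge\mathbb E\int_0^2(1-F_X(s))^{kw+1}\big(1-(1-F_X(s))^{k-1}\big)\,ds .$$
Take a small constant $c_0>0$ and restrict to $s\in[c_0k^{-1/\alpha},2c_0k^{-1/\alpha}]$. There $1/(Ck)\le F_X(s)\le1/(2k)$, so the integrand is bounded below by a positive constant. Hence
$$\mathrm{Loss}_n\ge k^{-1/\alpha}/C.\tag{16}$$

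**Step 2: Near-perfect plays are expensive.** Let $A\ge1$ be a large constant, and define
$$r^{w+1}=An^{1-\zeta p/2},\qquad L=(\rho+2)\log n,\qquad\eta=\tfrac12(Lr^w)^{-1/2}.$$
Since $1-\zeta p/2=2\zeta(w+1)/w$, we have $\eta\le n^{-\zeta}$ and $\eta\asymp n^{-\zeta}/\sqrt{\log n}$.

Consider the first $T$ rounds. Call $1-\mu_a(x)$ the *shortfall* of a play, and call the play *good* if its shortfall is at most $\eta$. For an arm $a$, let $z_a=1-b_a$. Let $N_a$ be its number of plays and $G_a$ its number of good plays.

A good play requires both $z_a\le\eta$ and $\|x-v_a\|^2\le4\eta$. Given $v_a$, the number of users who meet the second condition during the lifetime of $a$ is binomial. Its mean is at most $C'n^{1-\zeta p/2}$, where $C'$ does not depend on $A$. Choose $A\ge6C'$. By the Chernoff bound, this number exceeds $r^{w+1}$ with probability at most $2^{-r^{w+1}}$. Thus
$$\mathbb EG_a\le\mathbb E\big[\mathbf 1[z_a\le\eta]\min\{N_a,r^{w+1}\}\big]+n(w+1)2^{-r^{w+1}}.$$

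Condition on $v_a$, on the users and on the other arms. The density of $z_a$ on $[0,1]$ lies between two positive constants. After a known shift and a change of sign, the rewards of $a$ are i.i.d. $N(z_a,1)$, and they arrive in at most $w+1$ batches. Lemma 2 with $\ell=w$ gives
$$\mathbb EG_a\le C\eta\,r^{w+1}\Big(\frac Lr\,\mathbb E[z_aN_a]+e^{-L}\Big)+n(w+1)2^{-r^{w+1}}\le\frac C\eta\,\mathbb E[z_aN_a]+Cn^{-\rho-1}.\tag{17}$$

**Step 3: Combining the bounds.** Let $\Sigma_T$ be the expected total shortfall. Every play of $a$ has shortfall at least $z_a$, so $\sum_a\mathbb E[z_aN_a]\le\Sigma_T$. Every play that is not good has shortfall above $\eta$. Summing (17) over the $kT$ arms, we get
$$\eta nT\le\Sigma_T+\eta\sum_a\mathbb EG_a\le C\,\Sigma_T+C\eta T/n .$$
So $\Sigma_T/(nT)\ge\eta/C$ for large $n$, uniformly in $T$. By (13), the benchmark has shortfall $O(k^{-1/\alpha})$ per user. Hence
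$$\eta/C\le\mathrm{Loss}_n+Ck^{-1/\alpha}.$$
By (16), the right side is $O(\mathrm{Loss}_n)$. Together with (16), this proves the theorem. ∎

## EC.8. Proof of Proposition 2: Fixed Order

Let $\mathcal X=[0,1]$, $\mu_1(x)=b_1+x/2$ and $\mu_2(x)=b_2$, where $b_1\sim U[-\frac12,\frac12]$ and $b_2\sim U[0,\frac12]$ are independent. Condition on $b_2$, and put $\tau=2n(b_2-b_1)$. Then $\tau$ has density $1/(2n)$ on an interval containing $[0,n]$, and
$$\mu_1(X_t)-\mu_2(X_t)=\frac{t-\tau}{2n}.$$

Let $h=\lceil n^{2/3}\rceil$, take $\tau\in[0,n-3h]$, and let $\tau'=\tau+3h$. Let $N$ count the plays of arm 1 up to time $\tau+2h$. Under $\tau'$, each of them costs at least $h/(2n)$. Under $\tau$, each play of arm 2 at one of the $h$ times in $(\tau+h,\tau+2h]$ costs at least $h/(2n)$. The two expected regrets therefore satisfy
$$R(\tau')\ge\frac h{2n}\,\mathbb E_{\tau'}N,\qquad R(\tau)\ge\frac{h^2}{4n}\,\mathbb P_\tau[N<h/2].$$

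If $\mathbb E_{\tau'}N\ge h$, then $R(\tau')\ge h^2/(2n)$. Otherwise, on the history up to time $\tau+2h$,
$$\mathrm{KL}(\mathbb P_{\tau'}\,\|\,\mathbb P_\tau)\le\frac h2\Big(\frac{3h}{2n}\Big)^2\le9 .$$
The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) then gives
$$\mathbb P_{\tau'}[N\ge h/2]+\mathbb P_\tau[N<h/2]\ge\tfrac12e^{-9}.$$
In both cases $R(\tau)+R(\tau')=\Omega(h^2/n)=\Omega(n^{1/3})$. Integrating over $\tau\in[0,n-3h]$ proves the claim. ∎
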